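# Optimal Functional Multilinear Regression at Every Rank and Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a scalar response is regressed on a $d$-way functional covariate, the coefficient is often modelled as a sum of $R$ products of univariate functions. We determine how much this low-rank assumption gains. For a class of designs containing all separable ones, and for every $R$ and sample size $n$, the minimax prediction risk is given, up to a factor of order $d\log(ed)$, by a count of eigenvalues on $R$ lines of the index lattice. For separable designs with eigenvalue decay $k^{-2r}$ and fixed $d$, the risk is of order $\{\log^{d-1}(eR)/n\}^{2r/(2r+1)}$ for $R\le n$. The gain over the unrestricted model is therefore only logarithmic, which disproves a conjecture of Yang, Shao, Shen and Zhu. We also obtain the sharp dependence on $d$ and, when $R\to\infty$, the exact minimax constant. The efficiency of the rank-$R$ model turns out to be governed by Fisher's law for the largest of $d$ uniform spacings. A non-iterative spectral algorithm attains the optimal rate without knowing the rank, the smoothness or the covariance.

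## 1 Introduction

For a one-way functional predictor and a slope in a reproducing kernel Hilbert space (RKHS), the optimal prediction rate is $n^{-2r/(2r+1)}$. Here $k^{-2r}$ is the joint eigenvalue decay of the kernel and the covariance (Yuan and Cai, 2010; Cai and Yuan, 2012). Images and space–time records are instead functions on a product $\mathcal T=\mathcal T_1\times\cdots\times\mathcal T_d$. For these one observes $n$ independent copies of $(X,Y)$ with

$$Y=\int_{\mathcal T}X(t)\theta_0(t)\,dt+\epsilon .\tag{1}$$

The usual remedy for the dimension of $\mathcal T$ is to assume that $\theta_0$ has low rank:

$$\theta_0(t_1,\dots,t_d)=\sum_{s=1}^R\ \prod_{j=1}^d\alpha_j^{[s]}(t_j).\tag{2}$$

Yang, Shao, Shen and Zhu (2023) studied $d=2$ and $R=1$ under a separable covariance and obtained the one-way rate. They left three questions. They conjectured that the unrestricted model (1) has a slower polynomial rate, with the dimension 2 entering the exponent. They expected the one-way rate to persist for larger $d$. And they asked for a theory with several terms, including the choice of $R$. This article answers these questions through four results.

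First, we reduce the nonlinear problem to counting. Arrange the joint eigenvalues in a $d$-way array, and suppose they decrease along each axis. Up to a factor depending only on $d$, model (2) is as hard as its hardest linear submodel supported on $R$ parallel lines of the array. This holds for every $n$ and $R$ and any speed of decay. The covariance need not be separable. Only the sum in (2) is assumed bounded, so its terms may be arbitrarily large and nearly collinear.

Second, for separable designs with decay $k^{-2r}$ and fixed $d$, the minimax risk is of order

$$\left(\frac{\min\{\log(eR),\,\log n\}^{d-1}}{n}\right)^{2r/(2r+1)},\qquad 1\le R\le\infty .\tag{3}$$

The conjectured polynomial gap thus does not exist, while the expectation about larger $d$ is correct. We also give the rate with constants free of both $d$ and $R$. Low rank does bring a polynomial gain when smoothness is isotropic, or when $d$ grows somewhat faster than $\log n$.

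Third, we find the exact constant whenever $R\to\infty$. If $R=n^{a/(2r+1)}$ with $a>0$, the ratio of the minimax risks of (2) and (1) tends to

$$\mathbb P\{\text{the largest of } d \text{ uniform spacings is at least } 1-a\}^{2r/(2r+1)} .$$

Lastly, for Gaussian data, (3) is attained by $d$ eigendecompositions, one least squares fit and a number of singular value decompositions. No rank, starting value or smoothing parameter has to be supplied.

The two ends of (3) have precedents. The case $R=1$, $d=2$ is the rate of Yang et al. (2023). The case $R=\infty$ is the rate for tensor product spaces in nonparametric regression (Lin, 2000). Between them, the bounds we know of grow polynomially in $R$. Suzuki et al. (2016) constrain each term of (2) separately. Chhor, Klopp and Tsybakov (2024) treat bivariate Hölder densities, up to logarithms. Li, Yao and Zhang (2025) consider tensor covariates with one functional mode.

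Several of our tools are borrowed. Covering a hyperbolic cross by lines is a device from multilinear approximation (see Bazarkhanov and Temlyakov, 2015). Algebraic covering bounds for low-rank tensors were given by Zhang and Kileel (2023); we use a classical volume argument whose bound does not involve the ambient dimension. The general upper bound combines the test-based estimators of Birgé (2006) with median-of-means comparisons (Lugosi and Mendelson, 2020). The exact constant uses the filter of Pinsker (1980).

Section 2 sets up the problem and gives the algorithm. Section 3 states the results, and Section 4 discusses their limits. Proofs are in the appendices.

## 2 Methodology

### 2.1 Notation and definitions

Let $\mathcal H$ be an RKHS on $\mathcal T$ with kernel $K$, and let $X$ be centered with covariance function $\Sigma$. The noise is independent of $X$, with mean zero and variance $\sigma^2>0$. Write $\langle X,\theta\rangle=\int X\theta$ and $\|\theta\|_0^2=\mathbb E\langle X,\theta\rangle^2$. The excess prediction risk of $\hat\theta$ is $\|\hat\theta-\theta_0\|_0^2$.

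We assume throughout that $\mathcal H$ has an orthogonal basis of products
$$\omega_{\mathbf k}(t)=\prod_j\omega_{j,k_j}(t_j),\qquad \mathbf k\in\mathbb N^d,$$
which is also orthogonal for $\|\cdot\|_0$. The joint eigenvalues are $\mu_{\mathbf k}=\|\omega_{\mathbf k}\|_0^2/\|\omega_{\mathbf k}\|_K^2$. For $\theta=\sum\theta_{\mathbf k}\omega_{\mathbf k}$, put $f_{\mathbf k}=\theta_{\mathbf k}\|\omega_{\mathbf k}\|_0$. Then

$$\|\theta\|_0^2=\sum f_{\mathbf k}^2,\qquad \|\theta\|_K^2=\sum f_{\mathbf k}^2/\mu_{\mathbf k}.\tag{4}$$

The design is *separable* if $K=\prod_jK_j$ and $\Sigma=\prod_j\Sigma_j$. In that case, let $T_j$ be the operator on $\mathcal H(K_j)$ with quadratic form $\iint\alpha\,\Sigma_j\,\alpha$. We discard its null space, which does not affect prediction. Its orthonormal eigenfunctions $\omega_{j,k}$, with eigenvalues $\gamma_{j,1}\ge\gamma_{j,2}\ge\cdots$, give such a basis, and $\mu_{\mathbf k}=\prod_j\gamma_{j,k_j}$. No alignment of $K_j$ with $\Sigma_j$ is needed.

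We say that $\theta$ has rank at most $R$ if $\theta_{\mathbf k}=\sum_{s\le R}\prod_ja^{[s]}_{j,k_j}$, which is (2) in coordinates. Define

$$\Theta_R=\{\theta:\|\theta\|_K\le1,\ \operatorname{rank}\theta\le R\},\qquad 
\mathfrak M_n(R)=\inf_{\hat\theta}\sup_{\theta_0\in\Theta_R}\mathbb E\|\hat\theta-\theta_0\|_0^2 .$$

The value $R=\infty$ means no rank restriction. In $\mathfrak M_n(R)$ the noise is Gaussian and the law of $X$ is known. The upper bounds in Theorems 1, 3 and 4 hold for any noise of variance $\sigma^2$.

### 2.2 Lines and slices

Call each $\mathbf k\in\mathbb N^d$ a *cell*, and write $|\mathbf k|=\prod_jk_j$. A *line* in direction $j$ is obtained by fixing all coordinates except $k_j$. A coefficient supported on $R$ lines has rank at most $R$.

Let $\Omega_\lambda=\{\mathbf k:\mu_{\mathbf k}>\lambda\}$, with *slices* $\Omega_\lambda^{j,k}=\{\mathbf k\in\Omega_\lambda:k_j=k\}$. Set

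$$D_j(\lambda)=\sum_{k\ge1}\min\{R,\ \#\Omega^{j,k}_\lambda\},\qquad 
\rho_n(R)=\inf\Big\{\lambda>0:\max_jD_j(\lambda)\le n\lambda\Big\}.\tag{5}$$

If $\mu$ is nonincreasing in each index, then $\#\Omega_\lambda^{j,k}$ is the number of lines in direction $j$ containing at least $k$ cells of $\Omega_\lambda$. Hence $D_j(\lambda)$ counts the cells of $\Omega_\lambda$ on the $R$ longest of these lines.

### 2.3 A spectral algorithm for separable designs

A *dyadic box* is a set of cells $\prod_j[2^{l_j},2^{l_j+1})$ with integers $l_j\ge0$.

**Algorithm 1.** Split the sample into two halves.

1. For each $j$, use the first half to average
$$\iint X_i(s,u)\,K_{-j}(u,u')\,X_i(t,u')\,du\,du' ,$$
where $s,t\in\mathcal T_j$, the variables $u,u'$ range over the other domains, and $K_{-j}=\prod_{l\ne j}K_l$. Use this average in place of $\Sigma_j$ to define $\hat T_j$, with eigenpairs $(\hat\gamma_{j,k},\hat\omega_{j,k})$. Form the products $\hat\mu_{\mathbf k}$ and $\hat\omega_{\mathbf k}$.

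2. Let $\hat\Omega$ be the union of the dyadic boxes throughout which $\hat\mu_{\mathbf k}\ge(\log n)/n$.

3. On the second half, regress $Y$ on $\langle X,\hat\omega_{\mathbf k}\rangle/\hat\mu_{\mathbf k}^{1/2}$, $\mathbf k\in\hat\Omega$, by least squares. Let $z$ be the coefficient vector, $\Xi$ the design matrix and $\hat\sigma^2$ the residual mean square. Put $\hat v=2\hat\sigma^2\|(\Xi^\top\Xi)^{-1}\|_{\rm op}$.

4. In each box, unfold $z$ along a longest side into a $q\times p$ matrix, where $q$ is the length of that side. Delete the singular values below
$$\tau=2\hat v^{1/2}\big(\sqrt p+\sqrt q+2\sqrt{\log n}\big).$$

5. With $\hat f$ the resulting array, return $\hat\theta=\sum_{\mathbf k\in\hat\Omega}\hat f_{\mathbf k}\hat\omega_{\mathbf k}/\hat\mu_{\mathbf k}^{1/2}$.

## 3 Theoretical results

### 3.1 Preliminary

**Condition 1.** The eigenvalues $\mu_{\mathbf k}\in(0,1]$ are nonincreasing in each index and tend to zero as $|\mathbf k|\to\infty$.

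**Condition 2.** $\mathbb E\langle X,\theta\rangle^4\le M\|\theta\|_0^4$ for all $\theta\in\mathcal H$.

**Condition 3.** The design is separable, $\gamma_{j,1}=1$, and for some $r>1/2$ and $A\ge1$,
$$(Ak)^{-2r}\le\gamma_{j,k}\le(k/A)^{-2r}\quad\text{for all }j,k.$$

**Remark 1 (On the conditions).** After rescaling $X$, Condition 1 holds for every separable design. It also holds for periodic Sobolev kernels with periodic Matérn covariances, neither of which is separable. Condition 2 is the moment condition of Cai and Yuan (2012) on $\mathcal T$; Yang et al. (2023) require it only for rank-one $\theta$. Condition 3 is their separability and decay assumption, extended to $d$ modes.

### 3.2 Optimal rate of convergence

**Theorem 1.** *Under Conditions 1–2, there is an absolute constant $C$ such that, for all $n,d,R$ and $\lambda>0$,*
$$\mathfrak M_n(R)\le\lambda+C(\sigma^2+M)\,\frac{\log(ed)}{n}\sum_{j=1}^dD_j(\lambda).$$
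*In particular, $\mathfrak M_n(R)\le (C+1)(\sigma^2+M)\,d\log(ed)\,\rho_n(R)$.*

**Theorem 2.** *Under Condition 1, there is an absolute constant $c>0$ such that, for all $n,d,R$,*
$$\mathfrak M_n(R)\ge c\min(1,\sigma^2)\,\rho_n(R).$$

Under Condition 3, give a line in direction $j$ the weight $\prod_{l\ne j}\gamma_{l,k_l}^{1/(2r)}$. Let $W_j(R)$ be the sum of the $R$ largest such weights, and let $W=\sum_jW_j(R)$. Then $d\le W\le dR$.

**Theorem 3.** *Assume Conditions 2–3 and $d\ge2$.*

*(a) If $n\ge dR\,\{4AR^2\log^2(ed)\}^{2r+1}$, then*
$$\mathfrak M_n(R)\asymp (W/n)^{2r/(2r+1)},$$
*with constants depending only on $r,A,M,\sigma$.*

*(b) For all $n\ge2$ and $1\le R\le\infty$, $\mathfrak M_n(R)$ is of order (3), with constants that may also depend on $d$.*

**Remark 2 (When low rank matters).** For fixed $d$, Theorems 1–3 give the following rates. The last two rows come from evaluating (5) when $\Omega_\lambda$ is comparable to a cube.

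| Eigenvalues $\mu_{\mathbf k}$ | Rank $R$ | Unrestricted |
|---|---|---|
| $(k_1\cdots k_d)^{-2r}$ | $\{\log^{d-1}(eR)/n\}^{2r/(2r+1)}$ | $(\log^{d-1}n/n)^{2r/(2r+1)}$ |
| $(k_1^2+\cdots+k_d^2)^{-r}$ | $(R/n)^{2r/(2r+1)}$ | $n^{-2r/(2r+d)}$ |
| $e^{-(k_1+\cdots+k_d)}$ | $R(\log n)/n$ | $(\log n)^d/n$ |

In each row, $\mathfrak M_n(R)$ is of the order of the smaller entry. The exponent anticipated by Yang et al. (2023) belongs to the isotropic second row. Their assumptions lead to the first.

**Remark 3 (On growing order).** Let $\gamma_{j,k}=k^{-2r}$. If $R\le d$, then $W\asymp dR$, so Theorem 3(a) gives $(dR/n)^{2r/(2r+1)}$.

Now suppose $d/\log n\to\infty$, and let $s=\lceil\log n/\log(d/\log n)\rceil=o(\log n)$. At least $\binom ds\ge n$ cells have eigenvalue $4^{-rs}$. Theorem 2 then gives $\mathfrak M_n(\infty)\ge n^{-o(1)}$. Thus at $d=\log^2n$, any fixed rank retains the one-way exponent, while the unrestricted model has no polynomial rate.

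### 3.3 Exact minimax constant

Let $(U_1,\dots,U_d)$ be uniform on the probability simplex, and put $F_d(a)=\mathbb P(\max_jU_j\ge1-a)$. For $0\le a\le1$, Fisher (1929) gives

$$F_d(a)=\sum_{l=1}^d(-1)^{l-1}\binom dl\{1-l(1-a)\}_+^{d-1}.$$

In particular, $F_d(a)=d\,a^{d-1}$ for $a\le1/2$, and $F_d(a)=1$ exactly when $a\ge1-1/d$.

**Theorem 4.** *Fix $d\ge2$. Assume Conditions 2–3 and $k^{2r}\gamma_{j,k}\to c_j$. Let $R=R_n\to\infty$, where $R_n=\infty$ is allowed, and put*
$$a_n=\frac{(2r+1)\log R}{\log n},\qquad 
H_n=\frac{(c_1\cdots c_d)^{1/(2r)}}{(d-1)!}\Big(\frac{\log n}{2r+1}\Big)^{d-1}F_d(a_n).$$
*Then*
$$\mathfrak M_n(R)\sim(2r+1)^{1/(2r+1)}\Big(\frac{r}{r+1}\cdot\frac{\sigma^2H_n}{n}\Big)^{2r/(2r+1)} .$$
*Consequently, $\mathfrak M_n(R)/\mathfrak M_n(\infty)\sim F_d(a_n)^{2r/(2r+1)}$.*

**Remark 4 (On Theorem 4).** The rank restriction loses all first-order value at $R=n^{(d-1)/\{d(2r+1)\}}$. For two-way covariates, the risk ratio is asymptotic to $\min(1,2a_n)^{2r/(2r+1)}$.

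### 3.4 Adaptation

**Theorem 5.** *Fix $d\ge2$, assume Condition 3, and let $X$ and $\epsilon$ be Gaussian. There is $C=C(d,r,A,\sigma)$ such that, for every $1\le R\le\infty$ and $\theta_0\in\Theta_R$, Algorithm 1 satisfies*
$$\|\hat\theta-\theta_0\|_0^2\le C\Big(\frac{\min\{\log(eR),\log n\}^{d-1}}{n}\Big)^{2r/(2r+1)}$$
*with probability at least $1-C/n$.*

**Remark 5 (On Theorem 5).** The proof uses only that each one-mode unfolding of $\theta_0$ has rank at most $R$. The same bound therefore holds on the larger class with all Tucker ranks at most $R$.

## 4 Discussion

Under separability and fixed order, it is the product structure of the kernel and covariance that removes the dimension from the exponent. Low rank removes the remaining logarithm. For minimax prediction, overstating $R$ costs little, and Algorithm 1 avoids choosing it altogether.

Some questions remain open. The estimator behind Theorem 1 uses the covariance and searches a net, so it is not practical; efficient computation is established only under the assumptions of Theorem 5. We have not found the exact constant for bounded $R$. The convergence in Theorem 4 is on a logarithmic scale and may be slow. Finally, we do not treat covariances that no product basis diagonalizes, or sparsely observed curves.

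## Appendix A. Proofs of main theorems

The five lemmas used here are stated and proved in Appendix B.

### A.1 Proof of Theorem 1

By (4), setting all coordinates outside the finite set $\Omega_\lambda$ to zero costs at most $\lambda$. If $\Omega_\lambda$ is empty, we are done.

Call a slice *small* if it has at most $R$ cells, and *large* otherwise. Introduce one free parameter for each cell lying in some small slice. For each large slice $\Omega^{j,k}_\lambda$, introduce the $R$ parameters $a^{[s]}_{j,k}$, $s\le R$. There are at most $\sum_jD_j(\lambda)$ parameters in all.

A cell without a free parameter lies only in large slices. Its coordinate
$$f_{\mathbf k}=\|\omega_{\mathbf k}\|_0\sum_{s\le R}\prod_ja^{[s]}_{j,k_j}$$
is therefore a polynomial of degree $d$ in the parameters. Lemma 2, with all parameters in the first group, gives the first bound. The second follows by letting $\lambda$ decrease to $\rho_n(R)$, since $M\ge1$. ∎

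### A.2 Proof of Theorem 2

Let $0<\lambda<\rho_n(R)$. Then $D_j(\lambda)>n\lambda$ for some $j$. Let $S$ consist of the cells of $\Omega_\lambda$ on the $R$ longest lines in direction $j$. Every coefficient supported on $S$ has rank at most $R$, and $\#S>n\lambda$. Apply Lemma 3 and let $\lambda$ increase to $\rho_n(R)$. ∎

### A.3 Proof of Theorem 3

Give each cell the weight $\mu_{\mathbf k}^{1/(2r)}$. On a line of weight $w$, the first cell has weight $w$, and the $k$th has weight between $w/(Ak)$ and $Aw/k$. Hence for every $N>0$,
$$D_j(N^{-2r})\le AN\,W_j(R).\tag{6}$$

For part (a), take $N=(n/W)^{1/(2r+1)}$. Then $WN/n=N^{-2r}$ and $N\ge4AR^2\log^2(ed)$.

*Upper bound in (a).* A cell of $\Omega=\Omega_{N^{-2r}}$ has at most one coordinate exceeding $A\sqrt N$.

Let the first group of parameters consist of all $a^{[s]}_{j,k}$ with $k\le A\sqrt N$. Its size is $m_0\le AdR\sqrt N$. Form the second group from the slices with $k>A\sqrt N$, as in A.1: free cells for a small slice, and $R$ factor entries for a large one. By (6), its size is $m_1\le AWN$.

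Every $f_{\mathbf k}$, $\mathbf k\in\Omega$, has degree at most $d$ in the first group and at most one in the second. Moreover,
$$m_0\log(ed)+m_1\le AdN+AWN\le2AWN.$$
Lemma 2 and (4) give $\mathfrak M_n(R)\le CN^{-2r}$.

*Lower bound in (a).* We use all $d$ lines through each of several cells. These span tangent spaces to the set of rank-one arrays, as in Catalisano, Geramita and Gimigliano (2002).

Let $R'=\max(1,\lfloor R/2\rfloor)$, and call the $R'$ heaviest cells *centers*. Break ties so that decreasing a coordinate of a center gives another center. All coordinates of centers are then at most $R$. The smallest weight $\eta$ of a center satisfies $\eta\ge1/(AR)$, by comparison with the cells $(k,1,\dots,1)$.

Let $W_j'$ be the total weight of the lines in direction $j$ that contain a center. Every other line has weight at most $\eta$, so $W_j(R')\le W'_j+R'\eta$. A line of weight $w$ contains at most $Aw/\eta$ centers, so $R'\eta\le AW_j'$. Since $R\le3R'$, we obtain
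$$W_j(R)\le3(1+A)W_j'.$$

On each line through a center, with direction $j$ and weight $w$, select the cells with $R<k_j\le wN$. As $wN\ge\eta N\ge4R$, there are at least $wN/2$ of them. Each selected cell has exactly one coordinate above $R$, so different lines give disjoint selections. Their union $S$ satisfies
$$\#S\ge\frac{WN}{6(1+A)},\qquad \mu_{\mathbf k}\ge(AN)^{-2r}\quad(\mathbf k\in S).$$

Assign each line to one center on it. A coefficient supported on the lines assigned to the center $\mathbf c$ has the form
$$\sum_j\alpha_j\prod_{l\ne j}\omega_{l,c_l}
=\lim_{t\to0}\frac1t\Big\{\prod_j(\omega_{j,c_j}+t\alpha_j)-\prod_j\omega_{j,c_j}\Big\}.$$
So every coefficient supported on $S$ is a limit of coefficients of rank at most $2R'$. If $R\ge2$, Lemma 3 gives $\mathfrak M_n(R)\ge cN^{-2r}$.

If $R=1$, the only center is $(1,\dots,1)$. Each hypercube vertex in the proof of Lemma 3 has the form above, with $\alpha_j\perp\omega_{j,1}$ and $\sum_j\|\alpha_j\|_{K_j}^2\le1/4$. Replace it by
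$$\tfrac12\prod_j(\omega_{j,1}+2\alpha_j).$$
This function has rank one, squared RKHS norm at most $e/4$, and the same coordinates on $S$. Squared prediction distances between neighbouring vertices grow by a factor of at most $e$. The proof of Lemma 3 thus applies with a different constant.

*Part (b).* We use the standard estimates, for fixed $b\ge1$,
$$\sum_{k_1\cdots k_b\le y}1\sim\frac{y\log^{b-1}y}{(b-1)!},\qquad 
\sum_{k_1\cdots k_b\le y}\frac1{k_1\cdots k_b}\sim\frac{\log^by}{b!}.\tag{7}$$

Order the $(d-1)$-tuples by their product. The first $R$ have product at most $R$, and they include all tuples with product at most $R^{1/d}$. Hence $W\asymp\log^{d-1}(eR)$.

Also $D_j(N^{-2r})\le\#\Omega_{N^{-2r}}\le CN\log^{d-1}(eN)$ for $N\ge1$. Put $L=\min\{\log(eR),\log n\}$ and $N=(n/L^{d-1})^{1/(2r+1)}$. Then (6) and Theorem 1 give the upper bound.

For the lower bound, decrease $R$ to $\min\{R,\lfloor n^{1/(8r+6)}\rfloor\}$ and apply part (a). Bounded values of $n$ are absorbed in the constants. ∎

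### A.4 Proof of Theorem 4

Write $v=\sigma^2/n$, $H=H_n$ and $x_{\mathbf k}=\mu_{\mathbf k}^{-1/(2r)}$. Note that $H\to\infty$. Define $x$ by
$$vHx^{2r+1}\,\frac{r}{(r+1)(2r+1)}=1 .\tag{8}$$
The claim is that $\mathfrak M_n(R)\sim vHx\,r/(r+1)$.

Let $S_Q$ be the union of the lines whose fixed coordinates have product at most $Q$. Suppose $\log Q\sim\log R$. Since $\log x\sim(\log n)/(2r+1)$, Lemma 4 applies at $y=ux$ for each fixed $u\in(0,1]$. Thus, for every continuous $\varphi$,
$$\frac1{Hx}\sum_{\mathbf k\in S_Q,\ x_{\mathbf k}\le x}\varphi(x_{\mathbf k}/x)\longrightarrow\int_0^1\varphi(u)\,du.\tag{9}$$
The same holds on subintervals of $[0,1]$.

*Upper bound.* We shrink linearly on $S_R$ and show that the nonlinear part of the problem is negligible.

From $n_1=\lceil\sqrt n\rceil$ observations, construct a pilot $\tilde\theta$ with $\mathbb E\|\tilde\theta-\theta_0\|_0^2\to0$ uniformly, using Theorem 3(b). Let $\xi_{\mathbf k}=\langle X,\omega_{\mathbf k}\rangle/\|\omega_{\mathbf k}\|_0$ and
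$$z_{\mathbf k}=\tilde f_{\mathbf k}+\frac1{n-n_1}\sum_{i>n_1}\big(Y_i-\langle X_i,\tilde\theta\rangle\big)\xi_{i\mathbf k}.$$
Given the pilot, $z_{\mathbf k}$ is unbiased for $f_{\mathbf k}$. By Condition 2, its conditional variance is at most $(\sigma^2+M\|\tilde\theta-\theta_0\|_0^2)/(n-n_1)$. Its variance is therefore at most $(1+o(1))v$, uniformly.

Estimate $f_{\mathbf k}$ by zero if $x_{\mathbf k}>x$, and by $\{1-(x_{\mathbf k}/x)^r\}z_{\mathbf k}$ on the other cells of $S_R$. By (4), the total squared bias on these cells is at most $x^{-2r}$. By (8) and (9), their total risk is at most
$$x^{-2r}+(1+o(1))\,vHx\int_0^1(1-u^r)^2du=(1+o(1))\,vHx\,\frac r{r+1}.$$

A remaining cell has $|\mathbf k|\le A^dx$ and $|\mathbf k|/k_j>R$ for all $j$. All its coordinates are then below $A^dx/R$. The corresponding $f_{\mathbf k}$ are polynomials of degree $d$ in at most $dA^dx$ factor entries. Lemma 2 estimates them with total risk $O(x/n)=o(vHx)$.

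*Lower bound.* Take $Q=R/\log^dR$, or $Q=\infty$ if $R=\infty$. By (7), $S_Q$ consists of at most $R$ lines for large $n$. Fix $\delta\in(0,1)$ and put $S=\{\mathbf k\in S_Q:\delta x\le x_{\mathbf k}<x\}$. The ellipsoid
$$\mathcal E=\Big\{f\text{ supported on }S:\ \sum x_{\mathbf k}^{2r}f_{\mathbf k}^2\le1\Big\}$$
lies in $\Theta_R$. For this subproblem we may project any estimator onto $\mathcal E$. Every $f\in\mathcal E$ has $\|f\|^2\le(\delta x)^{-2r}=O(vHx)$.

Give the coordinates in $S$ independent centered Gaussian priors with variances
$$s_{\mathbf k}^2=(1-\delta)\,v\,\{(x/x_{\mathbf k})^r-1\}.$$
Given the design matrix $\Xi=(\xi_{i\mathbf k})$, the posterior covariance is $\{\operatorname{diag}(s_{\mathbf k}^{-2})+\Xi^\top\Xi/\sigma^2\}^{-1}$. The trace of the inverse is convex and $\mathbb E\,\Xi^\top\Xi=nI$. So the Bayes risk is at least
$$\sum_{\mathbf k\in S}\frac{vs_{\mathbf k}^2}{v+s_{\mathbf k}^2}\ge(1-\delta-o(1))\,vHx\int_\delta^1(1-u^r)\,du.$$

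By (8) and (9), $\sum x_{\mathbf k}^{2r}s_{\mathbf k}^2\le1-\delta+o(1)$, and each term is at most $vx^{2r}=o(1)$. Chebyshev's inequality shows that the prior probability of $\mathcal E$ tends to one. Also $\mathbb E\|f\|^4=O((vHx)^2)$. By Cauchy–Schwarz, the complement of $\mathcal E$ contributes $o(vHx)$ to the integrated risk of any $\mathcal E$-valued estimator. Letting $\delta\to0$ completes the proof. ∎

### A.5 Proof of Theorem 5

We may assume that $n$ is large. Each event below has probability at least $1-C/n$.

*Step 1: the estimated basis.* Let $t_j=\prod_{l\ne j}\operatorname{tr}T_l\asymp1$. Expand $X_i$ in the eigenbases of the other modes. This writes $\hat T_j/t_j$ as a convex combination of sample covariance operators of Gaussian vectors with covariance $T_j$.

We use the following bound of Koltchinskii and Lounici (2017). If a Gaussian covariance has norm at most one and trace at most $t\le n$, then the operator-norm error of its sample version has $L^p$ norm at most $C_p\sqrt{t/n}$.

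Apply this after conjugating by $(T_j+n^{-1}I)^{-1/2}$. The trace is then $O(n^{1/(2r)})$, and $1/(2r)<1$. Minkowski's inequality and Markov's inequality with a large $p$ give, in the operator order,
$$\hat T_j+n^{-1}I\asymp T_j+n^{-1}I\qquad(j\le d).\tag{10}$$

It follows that $\hat\mu_{\mathbf k}+n^{-1}\asymp|\mathbf k|^{-2r}+n^{-1}$. Thus $\#\hat\Omega=o(n)$, and $\hat\mu_{\mathbf k}\le C(\log n)/n$ outside $\hat\Omega$.

For the rest of the proof, expand functions in the basis $\hat\omega_{\mathbf k}$. Taking tensor products in (10) gives
$$\|\theta\|_0^2\le C\sum(\hat\mu_{\mathbf k}+n^{-1})\theta_{\mathbf k}^2.$$
Every factor $\hat\gamma_{j,k_j}$ occurring in $\hat\Omega$ is at least $c(\log n)/n$. So (10) also gives $\|\theta\|_0^2\asymp\sum\hat\mu_{\mathbf k}\theta_{\mathbf k}^2$ for $\theta$ supported on $\hat\Omega$.

The part of $\theta_0$ outside $\hat\Omega$ therefore has squared prediction norm $O((\log n)/n)$. It remains to estimate $f=(\hat\mu_{\mathbf k}^{1/2}\theta_{0,\mathbf k})_{\mathbf k\in\hat\Omega}$ in Euclidean norm.

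*Step 2: least squares.* Condition on the first half. The regressors are Gaussian with covariance comparable to $I$. The population regression coefficient is $f+b$, where $\|b\|^2\le C(\log n)/n$. The residual is Gaussian and independent of the regressors, with variance $\sigma^2+o(1)$.

Hence $z=f+b+g$, where, given $\Xi$, the vector $g$ is centered Gaussian and independent of $\hat\sigma$. Since $\#\hat\Omega=o(n)$, Wishart and chi-squared concentration give
$$\operatorname{Cov}(g\mid\Xi)\preceq\hat vI,\qquad \hat v\le C/n.$$

A standard Gaussian $q\times p$ matrix has norm above $\sqrt p+\sqrt q+t$ with probability at most $e^{-t^2/2}$. By Anderson's inequality and a union bound, the unfolding of $g$ has norm at most $\tau/2$ in every box.

*Step 3: thresholding.* Because $\hat\mu$ is a product, the unfolding of $f$ in a box has rank at most $\min(R,p,q)$. Let $L=\min\{\log(eR),\log n\}$ and $N=(n/L^{d-1})^{1/(2r+1)}$.

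Apply Lemma 5 in each box. Take the comparison matrix to be the unfolding of $f$ if $pq\le N$, and zero otherwise. Every cell of a box has $|\mathbf k|\ge pq$, so
$$\|\hat f-f\|^2\le C\Big\{N^{-2r}+\frac{\log n}n+\frac1n\sum_{\text{boxes}:\ pq\le N}\min(R,p,q)\,(p+q+\log n)\Big\}.$$

There are $O(\log^dN)$ boxes in the sum, and $\min(p,q)\le\sqrt N$. So the terms with $\log n$ total $O(N)$. We claim that the rest of the sum is $O(NL^{d-1})$.

It is always at most $2\sum pq=O(N\log^{d-1}N)$. This proves the claim if $R>N^{1/(2d)}$. Suppose now that $R\le N^{1/(2d)}$.

- Since $q$ is a longest side, $p\le(pq)^{1-1/d}$. The boxes with $p>q$ thus contribute $O(RN^{1-1/d}\log^dN)=O(N)$.
- For boxes with $p\le q$, fix the direction of unfolding and the other sides. Summing over dyadic $q\le N/p$ gives at most $4N\min(1,R/p)$. At most $d(l+1)^{d-2}$ choices have $p=2^l$, so the total is $O(N\log^{d-1}(eR))$.

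This proves the claim. Since $NL^{d-1}/n=N^{-2r}$, the theorem follows. ∎

## Appendix B. Main lemmas and their proofs

Call a polynomial map $P:\mathbb R^{m_0}\times\mathbb R^{m_1}\to\mathbb R^q$ *admissible* if it has degree at most $d$ in the first group of variables and at most one in the second. Write $m=m_0+m_1\ge1$.

**Lemma 1.** *If $P$ is admissible and $t\ge\varepsilon$, then a ball of radius $t$ contains at most $d^{m_0}(6t/\varepsilon)^{2m}$ points of the image of $P$ at mutual distances at least $\varepsilon$.*

*Proof.* Take finitely many such points $P(u_i)$. For small $\eta>0$, the points $(P(u_i),\eta u_i)$ lie in a ball of radius $3t/2$. They belong to
$$G=\{(P(u),\eta u):u\in\mathbb C^m\},$$
a closed complex algebraic manifold of dimension $m$.

The degree of $G$ is the number of its intersections with a generic affine subspace of codimension $m$. These are isolated solutions of $m$ equations of bidegree at most $(d,1)$. The multihomogeneous Bézout theorem (Morgan and Sommese, 1987) gives
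$$\deg G\le\binom m{m_0}d^{m_0}\le2^md^{m_0}.$$

We use two classical facts (see Chirka, 1989). The $2m$-dimensional volume of $G$ inside any ball of radius $s$ is at most $(\deg G)\,\pi^ms^{2m}/m!$. If the ball is centered on $G$, this volume is at least $\pi^ms^{2m}/m!$, by Lelong's inequality.

The open balls of radius $\varepsilon/2$ around our points are disjoint and lie in a ball of radius $2t$. Their number is therefore at most $2^md^{m_0}(4t/\varepsilon)^{2m}$. ∎

**Lemma 2.** *Assume Conditions 1–2, and let $\Omega$ be a finite set of cells. Suppose $\mathcal F=\{(f_{\mathbf k})_{\mathbf k\in\Omega}:\theta\in\Theta_R\}$ lies in the image of an admissible map. Then some estimator satisfies*
$$\sup_{\theta_0\in\Theta_R}\mathbb E\sum_{\mathbf k\in\Omega}(\hat f_{\mathbf k}-f_{\mathbf k})^2\le C(\sigma^2+M)\,\frac{m+m_0\log d}{n},$$
*where $C$ is an absolute constant.*

*Proof.* Put $V=\sigma^2+M\ge1$ and $\xi=(\langle X,\omega_{\mathbf k}\rangle/\|\omega_{\mathbf k}\|_0)_{\mathbf k\in\Omega}$. Then $\mathbb E\,Y\xi=f$. Since $\|\theta_0\|_0\le1$, Condition 2 gives $\operatorname{Var}(Yh^\top\xi)\le V$ for every unit vector $h$.

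Let $\varepsilon^2=C_1V(m+m_0\log d)/n$, and let $\mathcal N$ be a maximal $\varepsilon$-separated subset of $\mathcal F$. It is finite.

For distinct $g,g'\in\mathcal N$, put $t=\|g-g'\|\le2$ and $h=(g-g')/t$. Average
$$U=Yh^\top\xi-h^\top(g+g')/2$$
over as many disjoint blocks of length $\lceil64V/t^2\rceil\le68V/t^2$ as the sample allows. Say that $g$ beats $g'$ if more than half of the block averages are positive. If neither point wins, choose the winner by a fixed rule.

If $\|f-g\|\le t/4$, then $\mathbb EU\ge t/4$. By Chebyshev's inequality, each block average is nonpositive with probability at most $1/4$. By Hoeffding's inequality, $g'$ beats $g$ with probability at most $2\exp\{-nt^2/(544V)\}$.

Let $\Delta(g)$ be the largest distance from $g$ to a point that beats it, or zero if there is none. Let $\hat f$ minimize $\Delta$ over $\mathcal N$, and choose $g^*\in\mathcal N$ with $\|g^*-f\|\le\varepsilon$. If $\hat f\ne g^*$, one of them beats the other. Hence $\|\hat f-g^*\|\le\Delta(g^*)$.

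For $u\ge4$, apply Lemma 1 to dyadic shells around $g^*$:
$$\mathbb P\{\Delta(g^*)\ge u\varepsilon\}\le\sum_{l\ge0}2d^{m_0}(12\cdot2^lu)^{2m}\exp\Big\{-\frac{n4^lu^2\varepsilon^2}{544V}\Big\}\le4e^{-u^2},$$
provided the absolute constant $C_1$ is large enough. Integrating gives $\mathbb E\|\hat f-f\|^2\le C\varepsilon^2$. ∎

**Lemma 3.** *Let $S$ be a finite nonempty set of cells with $\mu_{\mathbf k}\ge\lambda$. Suppose every coefficient supported on $S$ is a limit in $\mathcal H$ of coefficients of rank at most $R$. Then $\mathfrak M_n(R)\ge c\min\{\lambda,\ \sigma^2\#S/n\}$ for an absolute constant $c>0$.*

*Proof.* Consider the hypercube $f_{\mathbf k}=\pm\delta$, $\mathbf k\in S$, with $\delta^2=\frac14\min\{\lambda/\#S,\ \sigma^2/n\}$. By (4), its vertices have RKHS norm at most $1/2$.

The Kullback–Leibler divergence between the sample laws under $\theta$ and $\theta'$ is $n\|\theta-\theta'\|_0^2/(2\sigma^2)$. For neighbouring vertices it is at most $1/2$.

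Approximate the finitely many vertices by members of $\Theta_R$. Do this so closely that their coordinates on $S$ move by at most $\delta/2$ and these divergences stay below one. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) says that, when neighbouring divergences are bounded by a constant, any estimator misses a fixed fraction of the signs in expectation at some vertex. Each missed sign costs at least $\delta^2/4$. ∎

**Lemma 4.** *In the setting of Theorem 4, suppose $\log y\sim(\log n)/(2r+1)$ and $\log Q\sim\log R$, with $Q=\infty$ when $R=\infty$. Then*
$$\#\{\mathbf k\in S_Q:x_{\mathbf k}\le y\}\sim H_n\,y .$$

*Proof.* By passing to subsequences, assume $a_n\to a\in[0,\infty]$. Suppose first that $\gamma_{j,k}=k^{-2r}$, so that $x_{\mathbf k}=|\mathbf k|$.

Let $a>0$. Draw $\mathbf k$ uniformly from $\{|\mathbf k|\le y\}$, and put $u_j=\log k_j/\log y$. Given $k_1,\dots,k_{d-1}$, there are $\lfloor y/(k_1\cdots k_{d-1})\rfloor$ choices of $k_d$. Dropping the floors changes the total count by $O(y\log^{d-2}y)$, which is negligible by (7).

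Comparing harmonic sums with integrals shows that $(u_1,\dots,u_{d-1})$ is asymptotically uniform on $\{u_j\ge0,\ \sum_{j<d}u_j\le1\}$. By (7), $\sum_{j\le d}u_j\to1$ in probability. Thus $u$ converges in law to $(U_1,\dots,U_d)$.

Membership in $S_Q$ means $\sum_ju_j-\max_ju_j\le\log Q/\log y$. Its probability tends to $F_d(a)>0$, and (7) gives the claim.

Now let $a=0$, so that $Q\to\infty$ and $Q=y^{o(1)}$. By (7), the lines of one direction contain
$$\sum_{k_1\cdots k_{d-1}\le Q}\Big\lfloor\frac y{k_1\cdots k_{d-1}}\Big\rfloor\sim\frac{y\log^{d-1}Q}{(d-1)!}$$
of the cells being counted. A cell lying on lines of two directions has all coordinates at most $Q$, so there are only $y^{o(1)}$ such cells. Summing over the $d$ directions and using $F_d(a_n)=d\,a_n^{d-1}$ gives the claim.

For general eigenvalues, fix $k_0$. By Condition 3 and (7), the counted cells with some coordinate at most $k_0$ number $O(y\log^{d-2}y)$ if $a>0$, and $O(y\log^{d-2}Q)$ if $a=0$. Both are negligible. On the other cells,
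$$x_{\mathbf k}=(1+o(1))\,(c_1\cdots c_d)^{-1/(2r)}\,|\mathbf k|$$
uniformly as $k_0\to\infty$. Apply the case already proved, and let $k_0\to\infty$. ∎

**Lemma 5** (a form of the inequality of Bunea, She and Wegkamp, 2011). *Let $Z=B+G$ with $\|G\|_{\rm op}\le\tau/2$. Let $\hat B$ be obtained from $Z$ by deleting the singular values below $\tau$. Then for every matrix $B'$,*
$$\|\hat B-B\|_F^2\le3\|B'-B\|_F^2+4\tau^2\operatorname{rank}B'.$$

*Proof.* The matrix $\hat B$ minimizes $\|Z-\cdot\,\|_F^2+\tau^2\operatorname{rank}(\cdot)$. With $\hat s$ and $s'$ the ranks of $\hat B$ and $B'$, this gives
$$\|\hat B-B\|_F^2+\tau^2\hat s\le\|B'-B\|_F^2+\tau^2s'+2\langle G,\hat B-B'\rangle .$$
The last term is at most
$$\tau\sqrt{\hat s+s'}\,\|\hat B-B'\|_F\le\tau^2(\hat s+s')+\tfrac12\|\hat B-B\|_F^2+\tfrac12\|B'-B\|_F^2 .$$
Rearranging proves the lemma. ∎
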